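\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\teps}{\tilde\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\zb}{\widehat z_{\mathrm{boot}}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{The Minimax Limit for Estimating the Penalty Level of the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ideal penalty level of the lasso is a multiple of the $(1-\alpha)$-quantile of the sup-norm of the score. Xie (2020) approximated it by a Gaussian quantile for $\log p=o(n^{1/7})$ under a fourth moment, and gave a conservative level for $\log p=o(n^{1/5})$ under an exponential moment. We determine how far any method can go. We consider a linear model with a bounded, centered and normalized design, and i.i.d.\ errors of known variance and unknown law. The estimator may see the errors themselves, and its loss is the distance from $1-\alpha$ to the level of the quantile that it returns. Under a bounded fourth moment, the minimax loss for the worst design has the exact order $\min\{1,(\log^3p/(n\log n))^{1/4}\}$, provided that $\log p\ge n^\gamma$ for a fixed $\gamma>0$. Uniformly consistent estimation is possible if and only if $\log p=o((n\log n)^{1/3})$. Under a bounded exponential moment, it is possible if and only if $\log p=o((n/\log n)^{1/2})$. Resampling the errors attains these limits, while every rule based only on the design and a fixed number of moments fails at a smaller power of $n$.
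\end{abstract}

\begin{keyword}
penalty level\sep minimax lower bound\sep residual bootstrap\sep Gaussian approximation\sep lasso
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The lasso \citep{Tib96} and the square-root lasso \citep{BCW11} are standard tools when the number of variables $p$ is much larger than the sample size $n$. Their theory asks for a penalty level that just dominates the noise in the score \citep{BRT09}. This level depends on the unknown error distribution, and it is usually replaced by a Gaussian approximation. In this paper we ask for which $p$ it can be estimated at all.

Consider the linear model
\[
y_i=x_i'\beta^*+\eps_i,\qquad i=1,\dots,n,
\]
where the errors are i.i.d.\ with law $F$, mean zero and known variance, taken to be one. The design $X=(x_{ij})$ is fixed. For a constant $B\ge2$, it belongs to the class $\cX$ of $n\times p$ matrices with
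\begin{equation}\label{e:design}
\sum_{i=1}^nx_{ij}=0,\qquad \frac1n\sum_{i=1}^nx_{ij}^2=1,\qquad \max_i|x_{ij}|\le B\qquad\text{for all }j.
\end{equation}
The correlations between columns are unrestricted. The lasso minimizes $L(\beta)+\lambda\|\beta\|_1$ with $L(\beta)=\sum_i(y_i-x_i'\beta)^2/2n$. Put
\[
M(e)=\|X'e\|_\infty\quad(e\in\R^n),\qquad G_F(z)=\PP_F(M(\eps)\le z).
\]
Given $c>1$, the event $c\|\nabla L(\beta^*)\|_\infty\le\lambda$ has probability $G_F(z)$ when $\lambda=cz/n$. The ideal level therefore corresponds to the $(1-\alpha)$-quantile of $G_F$. We measure the error of a proposed value $z$ by
\[
\err_F(z)=|G_F(z)-(1-\alpha)|.
\]

\citet{Xie20} studied two choices of $z$, for this model and for generalized linear models. The first is a Gaussian Bonferroni bound. It has coverage at least $1-\alpha-o(1)$ under an exponential moment when $\log p=o(n^{1/5})$. The second is the exact quantile for Gaussian errors. Using \citet{CCK13}, Xie bounded its error by $O((\log^7(pn)/n)^{1/8})$ under a fourth moment.

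The underlying approximations have since been improved. \citet{DZ20} justified the bootstrap for maxima of sums when $\log p=o(n^{1/5})$, and \citet{CCKK22} obtained the rate $(\log^5(pn)/n)^{1/4}$. For light tails and arbitrary covariance, \citet{LM26} and \citet{CCKK26} reached the order $n^{-1/2}$ up to logarithms. \citet{LV21} used the multiplier bootstrap to estimate the penalty level. In the other direction, the Gaussian approximation can err by $(\log^3p/n)^{1/2}$ \citep{FK21}, and its sharp dimension ranges are known under a pairwise correlation gap, where they extend to $\log p=o(n^{1/2})$ for symmetric summands with enough moments \citep{Gap26}. These lower bounds concern one particular approximation. They do not say whether another estimator could do better.

We allow every estimator $\widehat z$, and we even reveal $\beta^*$ to it, so that it is an arbitrary function of $X$ and $\eps_1,\dots,\eps_n$. For a class $\cF$ of error laws, let
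\[
\cR_{n,p}(\cF)=\sup_{X\in\cX}\ \inf_{\widehat z}\ \sup_{F\in\cF}\ \E_F\err_F(\widehat z).
\]
For the class with a bounded fourth moment, and $\log p\ge n^\gamma$ with a fixed $\gamma>0$, we prove that
\[
\cR_{n,p}\asymp\min\Big\{1,\Big(\frac{\log^3p}{n\log n}\Big)^{1/4}\Big\}.
\]
We also find the exact range of $p$ in which $\cR_{n,p}\to0$, under a moment of any order $q>2$ and under an exponential moment. Table~\ref{tab} gives the two cases considered by Xie.

\begin{table}[ht]
\centering
\caption{Ranges $\log p=o(\cdot)$ for designs in $\cX$ and i.i.d.\ errors.}\label{tab}
\small
\begin{tabular}{lcc}
\hline
 & fourth moment & exponential moment\\
\hline
Sufficient in \citet{Xie20} & $n^{1/7}$ & $n^{1/5}$ (one-sided)\\
Necessary for moment-based rules & $(n\log^3n)^{1/5}$ & $n^{1/3}$\\
Necessary and sufficient for $\cR_{n,p}\to0$ & $(n\log n)^{1/3}$ & $(n/\log n)^{1/2}$\\
\hline
\end{tabular}
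\end{table}

The obstruction comes from rare large errors. A design with $p$ columns can locate and add up about $k=\log p/\log n$ of them, but a sample reveals their frequency only to relative accuracy $k^{-1/2}$. The matching upper bound is attained by the bootstrap of \citet{Efr79}. It extends to dimensions in which the Gaussian approximation is false, so we compare the bootstrap law with the true law directly.

Section~\ref{sec:main} states the lower and upper bounds. Section~\ref{sec:ex} treats estimated residuals and the square-root lasso, and Section~\ref{sec:con} concludes. The main proofs are in the Appendix.

\subsection{Notations}

The classes $\cF_q$ ($q>2$) and $\cF_{\exp}$ consist of the laws with mean zero and variance one that satisfy $\E|\eps_1|^q\le K$ and $\E e^{t_1|\eps_1|}\le K$, respectively. Here $t_1>0$, and $K$ is any constant strictly larger than the value of that expectation under $N(0,1)$. The letter $\cF$ denotes any one of these classes. For $p\ge2$ we write
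\[
\ell=\log p,\qquad k=\frac{\ell}{\log n},\qquad\rho=\sqrt{\frac n\ell},\qquad
r=\begin{cases}\sqrt\ell\,(k/n)^{1/2-1/q}&\text{for }\cF_q,\\[2pt] \ell\sqrt{(\log n)/n}&\text{for }\cF_{\exp}.\end{cases}
\]
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of ``$n$ large'', depend only on $\alpha\in(0,1)$, $B$, the class, and the fixed parameters $\gamma,s,b$ below. Under $\PP_H$ and $\E_H$, the errors are i.i.d.\ with law $H$. The vector $e^{i\to t}$ is $e$ with its $i$th entry replaced by $t$. Finally, $\bar\Phi$ is the standard normal tail function.

\section{Lower and upper bounds for estimating the penalty level}\label{sec:main}

\subsection{Lower bound based on two error distributions}

The lower bound uses a single design and two laws that share any prescribed number of moments. It is proved in \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $\gamma>0$ and an integer $s\ge2$. Let $n$ be large and $\log p\ge n^\gamma$. For each of the following statements there are a design $X\in\cX$ and symmetric laws $F_0,F_1\in\cF$, with the same first $2s-1$ moments, for which it holds.
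\begin{enumerate}
\item[(a)] Every estimator $\widehat z$ satisfies $\max_{\iota=0,1}\E_{F_\iota}\err_{F_\iota}(\widehat z)\gtrsim\min\{1,r\}$.
\item[(b)] Every number $z$ satisfies $\max_{\iota=0,1}\err_{F_\iota}(z)\gtrsim\min\{1,r\sqrt k\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) applies even if the estimator is told that $F$ is symmetric and is given its first $2s-1$ moments. Part (b) applies to every rule computed only from $X$ and those moments, which includes both rules of \citet{Xie20}. Its rate $r\sqrt k$ equals $(\log^5p/(n\log^3n))^{1/4}$ for $\cF_4$ and $(\log^3p/n)^{1/2}$ for $\cF_{\exp}$. This gives the middle row of Table~\ref{tab}.
\end{remark}

\subsection{Upper bound based on the bootstrap}

Let $F_n$ be the empirical law of $\eps_1,\dots,\eps_n$, and define
\[
\zb=\inf\{z:G_{F_n}(z)\ge1-\alpha\}.
\]
There is no need to center $F_n$, because the columns of $X$ sum to zero. For a fixed $b\ge2$, call a law $H$ \emph{regular} if
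\[
\int t^2\,dH\le b,\qquad H([1/b,b])\ge1/b,\qquad H([-b,-1/b])\ge1/b.
\]
The next lemma shows that $M$ fluctuates at least on the scale $\rho$. Its second part adapts an argument of \citet{Kan14} and \citet{OST22} for random signs.

\begin{lemma}\label{lem:anti}
Let $X\in\cX$.
\begin{enumerate}
\item[(i)] For every law $H$, $\E_HM(\eps)\lesssim(n\ell\int t^2dH)^{1/2}$.
\item[(ii)] Suppose that $H$ is regular, $n$ is large and $\ell\le\sqrt n$. Then, for all $i$, all $t$ and every interval $I$ of length $w\ge1$,
\[
\PP_H(M(\eps^{i\to t})\in I)\lesssim w/\rho.
\]
In particular, $\PP_H(M(\eps)\in I)\lesssim w/\rho$.
\end{enumerate}
\end{lemma}

The lemma and the following theorem are proved in \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Fix $\gamma>0$. Let $n$ be large and $\log p\ge n^\gamma$. For all $X\in\cX$ and $F\in\cF$,
\[
\E_F\sup_z|G_{F_n}(z)-G_F(z)|+\E_F\err_F(\zb)\lesssim r+\Big(\frac{\log^2p}{n}\Big)^{1/4}.
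\]
\end{theorem}

\begin{remark}
The classical analysis of the residual bootstrap couples $F_n$ with $F$ in the quadratic Wasserstein distance \citep{BF83}. For a two-point law that distance has order $n^{-1/4}$, so combining it with Lemma~\ref{lem:anti} only reaches $\log p=o(n^{1/4})$. We bound instead the derivative of a smoothed version of $G_H(z)$ with respect to $H$.
\end{remark}

\begin{corollary}\label{cor:minimax}
\begin{enumerate}
\item[(i)] If $2<q\le4$, $n$ is large and $\log p\ge n^\gamma$, then $\cR_{n,p}(\cF_q)\asymp\min\{1,r\}$.
\item[(ii)] For every $q>2$ and every sequence $p=p_n\ge2$,
\begin{align*}
\cR_{n,p}(\cF_q)\to0&\iff\log p=o\big((n\log n)^{(q-2)/(2q-2)}\big),\\
\cR_{n,p}(\cF_{\exp})\to0&\iff\log p=o\big((n/\log n)^{1/2}\big).
\end{align*}
In these ranges $\E_F\err_F(\zb)\to0$, uniformly in $X$ and $F$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $q\le4$ and $k\ge1$, then $(\ell^2/n)^{1/4}\le r$, so (i) follows from the two theorems. Each growth condition in (ii) says that $r\to0$, and it implies $\ell=o(\sqrt n)$. Choose $\gamma$ so small that $r\to0$ when $\ell=n^\gamma$. Repeating a column does not change $M$, so for sufficiency we may increase $p$ until $\ell\ge n^\gamma$ and apply Theorem~\ref{thm:upper}. If $r$ stays away from zero along a subsequence, then eventually $\ell\ge n^\gamma$ there, and Theorem~\ref{thm:lower}(a) applies.
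\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Lasso with estimated residuals}

Revealing $\beta^*$ strengthens the lower bound, but it makes $\zb$ an oracle procedure. Under a fourth moment, a good pilot estimator recovers the whole range of consistency. The proof is in \ref{app:res}.

\begin{corollary}\label{cor:res}
Let $X\in\cX$ and $F\in\cF_4$ vary with $n$, and let $\log p=o((n\log n)^{1/3})$. Suppose that $\|\tilde\beta-\beta^*\|_1=O_P(n^{-3/10})$. Let $\widehat z$ be the bootstrap quantile computed from the residuals $y_i-x_i'\tilde\beta$, and let $\widehat\lambda=c\widehat z/n$. Then $\err_F(\widehat z)\to0$ in probability, and
\[
\PP\big(c\|\nabla L(\beta^*)\|_\infty\le\widehat\lambda\big)\to1-\alpha.
\]
\end{corollary}

The pilot may be computed from the same data. The usual $\ell_1$ rate $\|\beta^*\|_0\sqrt{(\log p)/n}$, available under a restricted eigenvalue condition \citep{BRT09}, is sufficient when $\|\beta^*\|_0\le n^{1/40}$.

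\subsection{Example 2: Square-root lasso}

For the square-root lasso, $M(\eps)$ is replaced by $M(\eps)/\widehat\sigma$, where $\widehat\sigma^2=\sum_i\eps_i^2/n$. The two equivalences in Corollary~\ref{cor:minimax}(ii) remain true for $\cF_q$ with $q\ge4$ and for $\cF_{\exp}$.

To see this, suppose that $\ell=o(\sqrt n)$. Whether we sample from $F$ or resample from $F_n$, Chebyshev's inequality gives $\widehat\sigma=1+O_P(n^{-1/2})$, uniformly over the class. Lemma~\ref{lem:anti}(i) then gives $M/\widehat\sigma-M=O_P(\sqrt\ell)=o_P(\rho)$. By Lemma~\ref{lem:anti}(ii), the normalization changes $G_F$ by $o(1)$ and $G_{F_n}$ by $o_P(1)$, uniformly in $z$. This transfers the upper bound. It also transfers the lower bound, because the design in \ref{app:lower} has $e^{o(\sqrt n)}$ distinct columns.

\section{Conclusion}\label{sec:con}

For bounded, centered and normalized designs with i.i.d.\ errors, the exponents $1/7$ and $1/5$ of \citet{Xie20} can be raised to $1/3$ and $1/2$ by resampling the errors. No estimator of the ideal quantile goes further, and the logarithmic factors in both thresholds are exact.

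The lower bounds concern two-sided accuracy on the probability scale. They do not exclude conservative levels, or levels that cover the observed errors without estimating the quantile, and they say nothing about prediction error. Our least favorable design has strongly correlated columns, so the limits may differ under a restricted eigenvalue condition. For $q>4$ and for $\cF_{\exp}$ we have determined the threshold, but not the exact rate throughout the range below it.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $\tau=r$ in case (a) and $\tau=r\sqrt k$ in case (b). Decrease $\gamma$ so that $r\sqrt k\to0$ when $\ell=n^\gamma$. Let $\tau_0\in(0,1)$ be a small constant, chosen at the end. If $\tau>\tau_0$, replace $p$ by a smaller integer for which $\tau\in[\tau_0/2,\tau_0]$. We still have $\ell\ge n^\gamma$, and the missing columns can be supplied by repetition. It therefore suffices to prove a lower bound of order $\tau$ when $\tau\le\tau_0$. In this case $\ell=o(\sqrt n)$.

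\medskip\noindent\emph{Step 1: the two laws.}
Let $m=\lfloor k/2\rfloor$, and put $\delta=m^{-1/2}$ in case (a) and $\delta=1$ in case (b). Define
\[
a=(n/m)^{1/q}\ \text{ for }\cF_q,\qquad a=\frac{\log(n/m)}{st_1}\ \text{ for }\cF_{\exp},\qquad
\eta=\frac{\ell}{\sqrt n}+\frac{\ell a^2\sqrt m}{n}.
\]
Then
\begin{equation}\label{e:scales}
r\asymp\frac{a\sqrt m}\rho,\qquad\tau\asymp\frac{\delta ma}\rho,\qquad
\frac\eta r\lesssim\frac{\sqrt{\log n}}a+\frac a\rho\to0,
\end{equation}
where we used $a/\rho\asymp r/\sqrt m$ and $m\to\infty$.

On $\{-s,\dots,s\}$ consider the signed measure $\nu(\{x\})=(-1)^x4^{-s}\binom{2s}{s+x}$. It satisfies $\sum_x|\nu(\{x\})|=1$. As a difference operator of order $2s$, it annihilates polynomials of degree less than $2s$. The second difference of $|x|$ equals $2$ at the origin and vanishes at the other integers, so
\[
\Big|\int|x|\,d\nu\Big|=2\cdot4^{-s}\binom{2s-2}{s-1}>0.
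\]
For a small constant $\theta>0$, let $P_0$ give mass $\theta m/n$ to each of $\pm1,\dots,\pm s$ and the remaining mass to $0$. Let $P_1=P_0+\delta\theta(m/n)\nu$. Define $F_\iota$ as the law of
\[
\sigma g+a\xi,\qquad g\sim N(0,1)\text{ and }\xi\sim P_\iota\text{ independent},\qquad\sigma^2=1-a^2\E\xi^2.
\]
The number $\sigma^2$ is the same for both laws and tends to one. Thus $F_0$ and $F_1$ are symmetric, have variance one and share their first $2s-1$ moments. Since $\PP(\xi\ne0)\le4s\theta m/n$, we have $\E|a\xi|^q\le4s^{q+1}\theta$ for $\cF_q$, and $\E e^{t_1a|\xi|}\le1+4s\theta$ for $\cF_{\exp}$. So both laws lie in $\cF$ when $\theta$ is small.

\medskip\noindent\emph{Step 2: the design.}
Let $N=\lfloor n/4\rfloor$, $N_1=\lfloor N/m\rfloor$ and $p_1=\lfloor\sqrt p\rfloor$. Write $d_i=\eps_{2i-1}-\eps_{2i}$ for $i\le2N$. Take disjoint sets $I_1,\dots,I_m\subset\{N+1,\dots,2N\}$ of size $N_1$, and vectors $u_1,\dots,u_{p_1}\in\{\pm1\}^N$ that will be chosen in Step 4. The columns of $X$ are the coefficient vectors of the following linear forms in $\eps$:
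\[
\sum_{i\le N}u_{li}d_i\pm d_{i_1}\pm\dots\pm d_{i_m},\qquad l\le p_1,\quad i_1\in I_1,\ \dots,\ i_m\in I_m.
\]
There are $p_1(2N_1)^m\le\sqrt p\,n^{k/2}=p$ of them. Each sums to zero and has exactly $2N+2m$ nonzero entries, all equal to $\pm1$. Multiplication by $\sqrt{n/(2N+2m)}\le2$ gives \eqref{e:design}. This common factor does not affect the problem, and we omit it. Then
\[
M=M_1+M_2,\qquad M_1=\max_{l\le p_1}\Big|\sum_{i\le N}u_{li}d_i\Big|,\qquad M_2=\sum_{j=1}^m\max_{i\in I_j}|d_i|,
\]
and $M_1$ and $M_2$ are independent.

\medskip\noindent\emph{Step 3: the two laws give different means to $M_2$.}
Let $\mu_\iota=\E_{F_\iota}M_2$. We claim that
\begin{equation}\label{e:M2}
|\mu_1-\mu_0|\asymp\delta ma\asymp\tau\rho,\qquad\operatorname{Var}_{F_\iota}M_2\lesssim ma^2\lesssim\tau^2\rho^2.
\end{equation}
The variable $Y=\max_{i\in I_1}|d_i|$ depends on $2N_1$ errors. Suppose that each of them has law $F_0$ or $F_1$. Bound $Y$ by the maximum of the Gaussian parts plus $a\sum|\xi_i|$. This gives $\E Y^2\lesssim\log n+a^2\lesssim a^2$, and hence the variance bound.

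Now fix one of these errors, and let $Y_x$ be the value of $Y$ when its jump variable $\xi$ is set to $x$. Then $|Y_x-a|x||\le Y_0$. The same bound on $Y$ gives $\E Y_0\le C(\sqrt{\log n}+\theta a)$, with $C$ depending only on $s$. Changing the law of this error from $F_0$ to $F_1$ therefore changes $\E Y$ by
\[
\frac{\delta\theta m}{n}\int\E Y_x\,d\nu(x)=\frac{\delta\theta ma}{n}\Big(\int|x|\,d\nu+R_n\Big),\qquad|R_n|\le C\theta+o(1).
\]
Fix $\theta\le1/2$ so small that $|R_n|$ is at most half of $|\int|x|d\nu|$ for large $n$. All these changes then have the same sign. Summing over the $2N_1m\asymp n$ errors that enter $M_2$ proves \eqref{e:M2}.

\medskip\noindent\emph{Step 4: the two laws give almost the same distribution to $M_1$.}
Let $\Gamma(z)=(1-2\bar\Phi(z/\sqrt{2N}))^{p_1}$ for $z\ge0$, and $\Gamma(z)=0$ for $z<0$. We claim that the $u_l$ can be chosen so that
\begin{equation}\label{e:M1}
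\sup_z|\PP_{F_\iota}(M_1\le z)-\Gamma(z)|\lesssim\eta,\qquad\iota=0,1.
\end{equation}

We need a standard Cram\'er-type estimate. Let $T=\sum_ie_iv_i$, where the $e_i$ are independent fair signs and $\sum v_i^2=1$, and put $S=\sum v_i^4$. If $x\ge1$ and $x^2\sqrt S$ is sufficiently small, then
\begin{equation}\label{e:cramer}
\PP(T>x)=\bar\Phi(x)\big(1+O(x^2\sqrt S)\big).
\end{equation}
Indeed, $\E e^{xT}=\exp(x^2/2+O(x^4S))$. Under the law tilted by $e^{xT}$, the summands are independent, $T$ has mean $x+O(x^3S)$ and variance $1+O(x^2S)$, and the third absolute central moments sum to at most $8\sqrt S$. By the Berry--Esseen theorem, the tilted mean of $e^{-x(T-x)}1\{T>x\}$ is $e^{x^2/2}\bar\Phi(x)+O(\sqrt S+x^3S)$. Multiplying by $e^{-x^2}\E e^{xT}$ and using $e^{x^2/2}\bar\Phi(x)\gtrsim1/x$ gives \eqref{e:cramer}.

Draw $U=(u_1,\dots,u_{p_1})$ uniformly at random. Fix $\iota$ and a point $z$ with $\Gamma(z)\in\{1/n,\dots,(n-1)/n\}$. Then $x=z/\sqrt{2N}$ satisfies $x^2\asymp\ell$. Put
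\[
V=\ell\,\Big|\frac1{2N}\sum_{i\le N}d_i^2-1\Big|+\frac\ell N\Big(\sum_{i\le N}d_i^4\Big)^{1/2}.
\]
Since $\E\eps_1^4\lesssim1+a^4m/n$, we have $\E V\lesssim\eta$. Given the errors, the $p_1$ sums in $M_1$ are i.i.d. If $V$ is below a small constant, \eqref{e:cramer} shows that each exceeds $z$ in absolute value with probability $2\bar\Phi(x)(1+O(V))$. Since $p_1t(1-t)^{p_1-1}\le1$ on $[0,1]$, it follows that $\PP(M_1\le z\mid\eps)=\Gamma(z)+O(V)$. For larger $V$ this is trivial. Hence $\Pi(U)=\PP_{F_\iota}(M_1\le z\mid U)$ has mean $\Gamma(z)+O(\eta)$.

Let $\Pi_l$ be the same probability with $u_l$ deleted. Then $\Pi_l-\Pi$ is the probability that only the $l$th sum exceeds $z$ in absolute value, so $\sum_l(\Pi_l-\Pi)\le1$. Also, $\E e^{t\eps_1}\le e^{t^2}$ for $|t|as\le1$. By \eqref{e:scales} we may take $t=z/(4N)\asymp1/\rho$, and Chernoff's bound gives $\Pi_l-\Pi\le2e^{-x^2/4}$. By the Efron--Stein inequality,
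\[
\operatorname{Var}\Pi\le\sum_l\E(\Pi_l-\Pi)^2\le2e^{-x^2/4}\le n^{-6}.
\]
So some $U$ satisfies $|\Pi-\E\Pi|\le1/n$ at all $n-1$ points $z$ and for both laws. Monotonicity in $z$ now gives \eqref{e:M1}.

\medskip\noindent\emph{Step 5: conclusion.}
Let $z_\alpha=\Gamma^{-1}(1-\alpha)$. For $|z-z_\alpha|\le\rho$ and $x=z/\sqrt{2N}$, we have $x^2\asymp\ell$, $p_1\bar\Phi(x)\asymp1$ and $-\bar\Phi'(x)\asymp x\bar\Phi(x)$. Differentiation gives $\Gamma'\asymp\rho^{-1}$ and $|\Gamma''|\lesssim\rho^{-2}$ on this interval. Therefore
\[
|\Gamma(z_\alpha+t)-(1-\alpha)-\Gamma'(z_\alpha)t|\lesssim t^2/\rho^2\qquad\text{for all }t\in\R,
\]
the case $|t|>\rho$ being trivial. Put $z^*=z_\alpha+(\mu_0+\mu_1)/2$. Conditioning on $M_2$ and using \eqref{e:M2} and \eqref{e:M1}, we get
\[
G_{F_\iota}(z^*)=1-\alpha+(-1)^\iota\,\Gamma'(z_\alpha)\frac{\mu_1-\mu_0}2+O(\eta+\tau^2).
\]
The middle term has absolute value of order $\tau$, and $\eta=o(\tau)$. For small $\tau_0$, after relabeling the laws if necessary, there is thus a constant $c_1>0$ with
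\[
G_{F_0}(z^*)\ge1-\alpha+c_1\tau,\qquad G_{F_1}(z^*)\le1-\alpha-c_1\tau.
\]
Every $z\ge z^*$ has $\err_{F_0}(z)\ge c_1\tau$, and every $z<z^*$ has $\err_{F_1}(z)\ge c_1\tau$. This proves (b).

For (a) we use Le Cam's two-point argument. We have $\chi^2(P_1\|P_0)\le\delta^2\theta m/n=\theta/n$. The total variation distance between $F_0^{\otimes n}$ and $F_1^{\otimes n}$ is therefore at most $\frac12\sqrt{e^\theta-1}\le\frac12$. Hence $\PP_{F_0}(\widehat z\ge z^*)+\PP_{F_1}(\widehat z<z^*)\ge\frac12$, and one of the two risks is at least $c_1\tau/4$. \qed

\section{Proofs of Lemma \ref{lem:anti} and Theorem \ref{thm:upper}}\label{app:upper}

Let $v_1,\dots,v_{2p}$ be the columns of $X$ and their negatives, and write $v_{ij}$ for the $i$th entry of $v_j$. Thus $M(e)=\max_j\langle v_j,e\rangle$. Let $\eps'$ be an independent copy of $\eps$, and put $\eps^{(i)}=\eps^{i\to\eps_i'}$.

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
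Subtracting the mean of $H$ from every error does not change $M$. So (i) follows from symmetrization and the sub-Gaussian maximal inequality.

For (ii), freeze one coordinate at $t$, and let $i$ run over the others. Fix $z$. Let $J(e)$ be the first $j$ with $\langle v_j,e\rangle>z$, and let $J(e)=\infty$ if there is none. Put $s_{ij}=\sgn v_{ij}$, $s_{i\infty}=0$ and $\sigma_i=\sgn(\eps_i-\eps_i')$. If $J(\eps)=j<J(\eps^{(i)})$, then $v_{ij}(\eps_i-\eps_i')>0$, so $\sigma_is_{ij}=1$. This fact and its mirror image give
\[
\sigma_i\big(s_{i,J(\eps)}-s_{i,J(\eps^{(i)})}\big)\ge1\{\text{exactly one of }J(\eps),J(\eps^{(i)})\text{ is infinite}\}.
\]
Take expectations, use the exchangeability of $\eps_i$ and $\eps_i'$, and sum over $i$. The $\sigma_i$ are independent, symmetric and bounded, so
\begin{equation}\label{e:kane}
\sum_i\PP\big(M(\eps)\le z<M(\eps^{(i)})\big)\le\E\max_j\Big|\sum_i\sigma_is_{ij}\Big|\lesssim\sqrt{n\ell}.
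\end{equation}
By \eqref{e:design}, each $v_j$ has at least $3n/(4B^2)$ entries of absolute value at least $1/2$. For such an entry, $v_{ij}(\eps_i'-\eps_i)\ge1/b$ with probability at least $b^{-2}$. By Hoeffding's inequality there is a constant $c_2>0$ such that, outside an event of probability $2pe^{-c_2n}$, every $j$ has at least $c_2n$ indices $i$ with this property. If in addition $z-1/b<M(\eps)\le z$, then at least $c_2n$ of the events in \eqref{e:kane} occur. Hence
\[
\PP(z-1/b<M(\eps)\le z)\lesssim\sqrt{n\ell}/n+2pe^{-c_2n}\lesssim1/\rho.
\]
Cover $I$ by $O(w)$ such intervals.
\end{proof}

Theorem~\ref{thm:upper} is trivial if $\ell>\sqrt n$, so assume that $\ell\le\sqrt n$. Fix a nondecreasing $C^2$ function $h_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $z\in\R$ and $w\ge1$, put
\[
h(x)=h_0((x-z)/w),\qquad\kappa=\frac{n}{\rho w}=\frac{\sqrt{n\ell}}w.
\]
For regular $H$, Lemma~\ref{lem:anti}(ii) gives $\E_H|h''(M(\eps^{i\to t}))|\lesssim1/(\rho w)$ for all $t$. Since $M$ is $B$-Lipschitz in each coordinate, we have
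\begin{equation}\label{e:local}
\E_Hh'(M(\eps^{i\to t}))\lesssim\frac1\rho,\qquad
\E_H\big|h'(M(\eps^{i\to t}))-h'(M(\eps^{i\to u}))\big|\lesssim\frac{|t-u|}{\rho w}.
\end{equation}
Let $\partial M(e)$ be a measurable choice of a vector $v_j$ that attains $M(e)$, with entries $\partial_iM(e)$. Define
\[
D_H(t)=\sum_{i=1}^n\E_H\big[h'(M(\eps^{i\to t}))\,\partial_iM(\eps^{i\to t})\big].
\]
This is almost everywhere the derivative of the Lipschitz function $t\mapsto\sum_i\E_Hh(M(\eps^{i\to t}))$. By convexity, $\partial_iM(\eps^{i\to t})$ is nondecreasing in $t$. So \eqref{e:local} yields
\begin{equation}\label{e:Dbasic}
|D_H(t)|\lesssim n/\rho,\qquad D_H(t)-D_H(u)\lesssim\kappa(u-t)\quad\text{for }t\le u.
\end{equation}
The next lemma improves the first bound, and is the main step of the proof. It uses the soft maximum, as in \citet{Cha05}, and the control of its third derivative by its second, as in \citet{Bac10}.

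\begin{lemma}\label{lem:key}
Let $H$ be regular. Let $a\ge1$, $|t|\le a$, $y\ge1$ and $\pi>0$, with $a^2\pi\lesssim1$. If $H([t,a])\ge2\pi$ and $H([-a,t])\ge2\pi$, then
\[
|D_H(t)|\lesssim\frac{\ell}{\rho y\pi}+\kappa ae^y.
\]
\end{lemma}

\begin{proof}
We bound $D_H(t)$ from above. The other bound follows by changing the sign of $\eps$. Attach marks $\xi_i\in\{0,1\}$ so that the pairs $(\eps_i,\xi_i)$ are i.i.d.\ and
\[
\PP(\xi_i=1\mid\eps_i)=\frac{\pi\,1\{t\le\eps_i\le a\}}{H([t,a])}\le\frac12.
\]
Then $\E\xi_i=\pi$, and \eqref{e:Dbasic} gives
\begin{equation}\label{e:k1}
\pi D_H(t)\le\E[\xi_1D_H(\eps_1)]+O(\kappa a\pi)=\E\big[h'(M(\eps))\langle\partial M(\eps),\xi\rangle\big]+O(\kappa a\pi).
\end{equation}
Put
\[
\teps=\eps+a\xi,\qquad\omega=\frac y{6Ba},\qquad f(e)=\frac1\omega\log\sum_{j\le2p}e^{\omega\langle v_j,e\rangle}.
\]
The function $f$ is convex, and $M\le f\le M+2\ell/\omega$. Hence
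\[
a\langle\partial M(\eps),\xi\rangle\le M(\teps)-M(\eps)\le f(\teps)-f(\eps)+\frac{2\ell}\omega\le a\langle\nabla f(\teps),\xi\rangle+\frac{2\ell}\omega.
\]
The gradient of $f$ is a convex combination of the $v_j$. Thus $|\partial_if|\le B$ and, because the columns are centered, $\sum_i\partial_if=0$. By \eqref{e:local}, the last expectation in \eqref{e:k1} is therefore at most
\begin{equation}\label{e:k2}
O\Big(\frac\ell{\rho y}\Big)+Q,\qquad Q=\sum_i\E\big[(\xi_i-\pi)\,h'(M(\eps))\,\partial_if(\teps)\big].
\end{equation}
Let the superscript $(i)$ now indicate that the pair $(\eps_i,\xi_i)$ is replaced by an independent copy. Then
\begin{align*}
Q&=\sum_i\E\Big[\xi_i\big\{h'(M(\eps))\partial_if(\teps)-h'(M(\eps^{(i)}))\partial_if(\teps^{(i)})\big\}\Big]\\
&\lesssim\sum_i\E\,\xi_i\big|h'(M(\eps))-h'(M(\eps^{(i)}))\big|+\frac1w\sum_i\E\,\xi_i\big(\partial_if(\teps)-\partial_if(\teps^{(i)})\big)_+.
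\end{align*}
By \eqref{e:local}, the first sum is $O(\kappa\,\E\xi_1|\eps_1-\eps_1'|)=O(\kappa a\pi)$. For the second sum, define the nondecreasing function
\[
g(u)=\sum_i\E\,\partial_if(\teps^{\,i\to u}).
\]
We have $\teps_i\le2a$ when $\xi_i=1$, and $\partial_if$ is nondecreasing in the $i$th coordinate. So
\begin{equation}\label{e:k3}
Q\lesssim\kappa a\pi+\frac\pi w\,\E\big(g(2a)-g(\teps_1)\big)_+.
\end{equation}

It remains to control $g$. We have $\E g(\teps_1)=\E\sum_i\partial_if(\teps)=0$. Since $\E\teps_1^2\le2b+2a^2\pi\lesssim1$, Lemma~\ref{lem:anti}(i) gives
\[
\tfrac12\E\big[(\teps_2-\teps_1)(g(\teps_2)-g(\teps_1))\big]=\E\langle\nabla f(\teps),\teps\rangle\le\E M(\teps)\lesssim\sqrt{n\ell}.
\]
The integrand on the left is nonnegative. Each of the events $\{\teps_2\ge1/b\}$ and $\{\teps_1\le-1/b\}$ has probability at least $1/(2b)$. Restricting to their intersection, we obtain
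\begin{equation}\label{e:k4}
\E\big[(g(1/b)-g(\teps_1))1\{\teps_1\le-1/b\}\big]\lesssim\sqrt{n\ell}.
\end{equation}
In particular $g(1/b)-g(-1/b)\lesssim\sqrt{n\ell}$, so $g'(u_0)\lesssim\sqrt{n\ell}$ for some $|u_0|\le1/b$.

Under the weights proportional to $e^{\omega\langle v_j,e\rangle}$, the entry $v_{ij}$ has variance $\omega^{-1}\partial_i^2f$ and third central moment $\omega^{-2}\partial_i^3f$. Hence $|\partial_i^3f|\le2B\omega\,\partial_i^2f$, and so $|g''|\le2B\omega g'$. For $-1/b\le u\le2a$ this gives
\[
g'(u)\le e^{6B\omega a}g'(u_0)\lesssim e^y\sqrt{n\ell}.
\]
Integrating and adding \eqref{e:k4}, we get $\E(g(2a)-g(\teps_1))_+\lesssim ae^y\sqrt{n\ell}$. Then \eqref{e:k3} gives $Q\lesssim\kappa a\pi e^y$, and the lemma follows from \eqref{e:k1} and \eqref{e:k2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $0<u\le1$, let $\psi(u)=C_0u^{-1/q}$ for $\cF_q$ and $\psi(u)=C_0\log(e/u)$ for $\cF_{\exp}$. Take $C_0\ge1$ so large that Markov's inequality gives $\PP(|\eps_1|\ge\psi(u))\le u/2$. Set
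\[
a_*=\psi(k/n),\qquad w=a_*\sqrt k+n^{1/4},
\]
so that $w/\rho\asymp r+(\ell^2/n)^{1/4}$.

\medskip\noindent\emph{Step 1: regularity and interpolation.}
H\"older's inequality gives $\E(\eps_1)_+=\E(\eps_1)_-\gtrsim1$. Also, $\E(\eps_1)_+\le2/b+F([1/b,b])^{1/2}$, and likewise for the negative part. So we can fix $b$, depending only on the class, such that $F$ gives mass at least $2/b$ to each of $[1/b,b]$ and $[-b,-1/b]$.

Let $\cE$ be the event that $F_n$ is regular. Its complement has probability $O(1/n)$ under a bounded fourth moment, by Chebyshev's inequality. For $q<4$ the probability is $O(n^{1-q/2})$, by the von Bahr--Esseen inequality, and $n^{1-q/2}\le n^{1/q-1/2}\le r$. In all cases it is $O(w/\rho)$.

On $\cE$, every mixture $H_u=(1-u)F+uF_n$ is regular. Differentiating $\E_{H_u}h(M)$ in $u$ and integrating by parts gives
\[
\E_{F_n}h(M)-\E_Fh(M)=\int_0^1\!\int_\R D_{H_u}(t)\,(F(t)-F_n(t))\,dt\,du.
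\]
By Lemma~\ref{lem:anti}(ii), replacing $h$ by the indicator of $(z,\infty)$ costs $O(w/\rho)$. So the bound on $\E\sup_z|G_{F_n}-G_F|$ follows once we show that
\begin{equation}\label{e:goal}
\int_\R W(t)\,dt\lesssim\frac w\rho,\qquad W(t)=\E\Big[1_{\cE}\,|F_n(t)-F(t)|\sup_{u,z}|D_{H_u}(t)|\Big].
\end{equation}
Let $\pi_t=\min\{F(t),1-F(t)\}$. Then
\[
\pi_t\le\PP(|\eps_1|\ge|t|),\qquad\E|F_n(t)-F(t)|^2\le\pi_t/n.
\]
The set $T=\{t:\pi_t\ge k/n\}$ is contained in $[-a_*,a_*]$.

\medskip\noindent\emph{Step 2: points outside $T$.}
By \eqref{e:Dbasic}, $W(t)\lesssim\sqrt{n\pi_t}/\rho$. The tail bound $Kt^{-q}$, or $Ke^{-t_1t}$, then gives
\[
\rho\int_{T^c}W(t)\,dt\lesssim a_*\sqrt k+\int_{a_*}^\infty\sqrt{n\PP(|\eps_1|\ge t)}\,dt\lesssim a_*\sqrt k.
\]

\medskip\noindent\emph{Step 3: points in $T$.}
Put $a=\psi(\pi_t)$. Then $|t|<a$, $a^2\pi_t\lesssim1$, and both $[t,a]$ and $[-a,t]$ have $F$-mass at least $\pi_t/2$. Let $\cE_t$ be the event that both have $F_n$-mass at least $\pi_t/4$. Chebyshev's inequality gives $\PP(\cE_t^c)\lesssim1/(n\pi_t)$. By \eqref{e:Dbasic} and the Cauchy--Schwarz inequality, $\cE_t^c$ contributes $O(1/\rho)$ to $W(t)$.

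On $\cE\cap\cE_t$, apply Lemma~\ref{lem:key} to $H_u$ with $\pi=\pi_t/8$ and $y=1+\delta\log(1/\pi_t)$, where $\delta>0$ is a small constant. This gives
\[
\rho\,W(t)\lesssim1+\frac{\ell}{y\sqrt{n\pi_t}}+\frac{\sqrt n}w\,\pi_t^{1/2-\delta}\psi(\pi_t).
\]
The middle term is $O(\sqrt k)$. Indeed, if $\pi_t\le n^{-1/4}$, then $\ell/y\lesssim k$, while $n\pi_t\ge k$. Otherwise the term is at most $\ell n^{-3/8}\le\sqrt\ell\,n^{-1/8}\lesssim\sqrt k$. Consequently
\[
\rho\int_TW(t)\,dt\lesssim a_*\sqrt k+\frac{\sqrt n\,I}w,\qquad I=\int_T\pi_t^{1/2-\delta}\psi(\pi_t)\,dt.
\]
For $\cF_{\exp}$ take $\delta=1/4$, and for $q>4$ take $\delta<1/2-2/q$. In both cases the tail bound gives $I\lesssim1$. For $q\le4$ take $\delta=\gamma/4$. Since $\ell\ge n^\gamma$, we have $n^\delta\log n\lesssim\sqrt k$, and so
\[
I\lesssim n^\delta\int_0^{a_*}(1+t)^{1-q/2}dt\lesssim n^\delta(\log n)\,a_*^{2-q/2}\lesssim\frac{a_*^2k}{\sqrt n}.
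\]
In every case $\sqrt n\,I\lesssim w^2$, which proves \eqref{e:goal}.

Finally, $\err_F(\zb)$ is at most $\sup_z|G_{F_n}(z)-G_F(z)|$ plus the largest jump of $G_F$. That jump is $O(1/\rho)$ by Lemma~\ref{lem:anti}(ii).
\end{proof}

\section{Proof of Corollary \ref{cor:res}}\label{app:res}

Let $\Delta=X(\beta^*-\tilde\beta)$ and $d=\|\tilde\beta-\beta^*\|_1$. Then $\sum_i\Delta_i=0$ and $\|\Delta\|_\infty\le Bd$. By Lemma~\ref{lem:anti}(i),
\[
\frac1n\Big|\sum_i\eps_i\Delta_i\Big|\le\frac{d\,M(\eps)}n=O_P\big(d\sqrt{\ell/n}\big).
\]
For $u\in\R$, let $H_u$ now be the empirical law of $\eps_i+u\Delta_i$. Thus $H_0=F_n$, and $H_1$ is the law of the residuals. The function $S_z(u)=\E_{H_u}(M-z)_+$ is convex in $u$, as one sees by resampling the same indices for every $u$. So, for $U\ge1$,
\begin{equation}\label{e:convex}
|S_z(1)-S_z(0)|\le U^{-1}\max_\pm|S_z(\pm U)-S_z(0)|.
\end{equation}

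Let $H$ have standard deviation $\sigma_H$ and third absolute central moment $m_3$. Replace $(M-z)_+$, a maximum of $2p+1$ affine functions, by its soft maximum with parameter $\omega$. This costs $O(\ell/\omega)$, and the third partial derivatives of the soft maximum are $O(\omega^2)$. Lindeberg's replacement argument \citep{Cha05}, applied after centering $H$, gives
\[
\big|\E_H(M-z)_+-\E_{N(0,1)}(\sigma_HM-z)_+\big|\lesssim\frac\ell\omega+n\omega^2m_3=(1+m_3)\,\zeta^2\sqrt{n\ell},
\]
where we chose $\omega=(\ell/n)^{1/3}$ and put $\zeta=(\ell/n)^{1/12}$.

Take $U=n^{3/10}\zeta\ge1$, so that $Ud=O_P(\zeta)$. The laws $H_0$ and $H_{\pm U}$ have third absolute moments $O_P(1)$. Their variances tend to one in probability and differ by $O_P(\zeta^2)$. The last display and Lemma~\ref{lem:anti}(i) therefore give $\sup_z|S_z(\pm U)-S_z(0)|=O_P(\zeta^2\sqrt{n\ell})$. By \eqref{e:convex},
\[
\sup_z|S_z(1)-S_z(0)|=O_P(\rho\,\ell\zeta n^{-3/10})=o_P(\rho),
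\]
because $\ell\zeta\le n^{5/18}\log n$ and $5/18<3/10$.

The quotient $(S_z(u)-S_{z+w}(u))/w$ lies between $1-G_{H_u}(z+w)$ and $1-G_{H_u}(z)$. When $F_n$ is regular, Lemma~\ref{lem:anti}(ii) thus gives
\[
\sup_z|G_{H_1}(z)-G_{F_n}(z)|\lesssim\frac w\rho+\frac1w\sup_z|S_z(1)-S_z(0)|.
\]
Taking $w$ to be an arbitrarily small multiple of $\rho$ shows that the left side is $o_P(1)$. By Theorem~\ref{thm:upper}, after repeating columns if necessary, $\sup_z|G_{H_1}-G_F|=o_P(1)$. The jumps of $G_F$ tend to zero, so $\err_F(\widehat z)=o_P(1)$.

For every small $\varepsilon>0$, it follows that $\widehat z$ lies between the $(1-\alpha-\varepsilon)$- and $(1-\alpha+\varepsilon)$-quantiles of $G_F$ with probability tending to one. These quantiles are not random, and hence $\PP(M(\eps)\le\widehat z)\to1-\alpha$. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.39623(2026)]{Gap26}
arXiv:2612.39623, 2026. High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. Preprint.

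\bibitem[Bach(2010)]{Bac10}
Bach, F., 2010. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384--414.

\bibitem[Belloni et~al.(2011)]{BCW11}
Belloni, A., Chernozhukov, V., Wang, L., 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98, 791--806.

\bibitem[Bickel and Freedman(1983)]{BF83}
Bickel, P.J., Freedman, D.A., 1983. Bootstrapping regression models with many parameters. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp. 28--48.

\bibitem[Bickel et~al.(2009)]{BRT09}
Bickel, P.J., Ritov, Y., Tsybakov, A.B., 2009. Simultaneous analysis of Lasso and Dantzig selector. Ann. Statist. 37, 1705--1732.

\bibitem[Chatterjee(2005)]{Cha05}
Chatterjee, S., 2005. A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786--2819.

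\bibitem[Chernozhukov et~al.(2022)]{CCKK22}
Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2022. Improved central limit theorem and bootstrap approximations in high dimensions. Ann. Statist. 50, 2562--2586.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Deng and Zhang(2020)]{DZ20}
Deng, H., Zhang, C.-H., 2020. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. Ann. Statist. 48, 3643--3671.

\bibitem[Efron(1979)]{Efr79}
Efron, B., 1979. Bootstrap methods: another look at the jackknife. Ann. Statist. 7, 1--26.

\bibitem[Fang and Koike(2021)]{FK21}
Fang, X., Koike, Y., 2021. High-dimensional central limit theorems by Stein's method. Ann. Appl. Probab. 31, 1660--1686.

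\bibitem[Kane(2014)]{Kan14}
Kane, D.M., 2014. The average sensitivity of an intersection of half spaces. Res. Math. Sci. 1, Article 13.

\bibitem[Lederer and Vogt(2021)]{LV21}
Lederer, J., Vogt, M., 2021. Estimating the lasso's effective noise. J. Mach. Learn. Res. 22 (276), 1--32.

\bibitem[Lopes and Masini(2026)]{LM26}
Lopes, M.E., Masini, R., 2026. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem[O'Donnell et~al.(2022)]{OST22}
O'Donnell, R., Servedio, R.A., Tan, L.-Y., 2022. Fooling polytopes. J. ACM 69 (2), Article 9.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. R. Stat. Soc. Ser. B 58, 267--288.

\bibitem[Xie(2020)]{Xie20}
Xie, F., 2020. Estimating the penalty level of $\ell_1$-minimization via two Gaussian approximation methods. arXiv:2002.07433.

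\end{thebibliography}
\end{document}
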